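# THOMPSON SAMPLING WITH LOCAL ASCENT NEEDS TOWER TIME TO LEAVE A LOCAL OPTIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Practical ε-Exploring Thompson Sampling (PETS) explores by drawing an action-value function from the posterior and climbing it from the action proposed by a base policy. We ask how far this takes an agent whose base policy rests at a local optimum. The answer is about $\log^* t$ grid cells in $t$ rounds, even with exact posterior samples. For independent Gaussian posteriors on a graph, an action at distance $j$ with gap $\Delta$ is played asymptotically $(2\tau/\Delta^2)\log\cdots\log t$ times, with $j$ logarithms, where $\tau$ is the temperature. A valley of width $k$ is crossed almost surely, but on bounded-degree graphs the crossing time is a tower of exponentials of height $(1+o(1))k$. On an interval, a tower lower bound also holds for smooth local features, arbitrary base policies that stay on one side of the valley, and any number of ascent steps. We obtain a realizable problem with $d$ features on which exact maximization finds the optimum in $O(d)$ rounds, while local ascent has linear regret for a tower of height $d-o(d)$.

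## 1 INTRODUCTION

Thompson Sampling (TS) acts greedily with respect to a posterior sample. With continuous controls the greedy action has to be found numerically. PETS (Anonymous) does so by gradient ascent, and its authors recommend starting the ascent at an action supplied by the base policy. Their regret analysis assumes that every sampled function satisfies the Polyak-Łojasiewicz (PL) inequality, which makes every stationary point a global maximum.

This assumption excludes a main reason to explore: the policy has settled at a local optimum, and a better action lies across a valley. One might hope that sampling handles this case too. The posterior has full support, so some samples rise all the way across the valley, and the optimizer follows them. *How long does the agent wait for such a sample?*

The wait is a tower of exponentials, for the following reason. An ascent that stops in the valley collects a poor reward there. After $n$ such stops at one place, the chance that a sample lets an ascent through that place is about $e^{-cn}$. Of $R$ ascents that arrive, only about $\log R$ get in. The same thing then happens to those ascents at the next place. In ordinary TS, learning that an action is poor removes that action from play. With local ascent it also blocks the actions behind it.

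### 1.1 Contributions

- We find the almost sure growth rate, with its constant, of the number of plays of every action (Theorem 3.1). The known strong law for TS (Fan & Glynn, 2022) corresponds to distance one.
- We determine the height of the escape-time tower to first order on every bounded-degree graph (Theorem 3.2).
- We prove a tower lower bound for smooth, correlated features on an interval (Theorem 3.3).
- We deduce that, without a landscape assumption, PETS at a fixed temperature has no regret bound $f(d)T^\alpha$ with $\alpha<1$ and $f$ bounded by a tower of fixed height (Corollary 4.1).

## 2 PRELIMINARIES

**Setting.** We consider one state and horizon one, a special case of the linear MDP setting in which PETS is analyzed. Playing $a_t\in\mathcal A$ returns an independent reward $y_t\in[0,1]$ whose law depends only on $a_t$ and has mean $\mu(a_t)$. The regret is $\mathrm{Regret}(T)=\sum_{t\le T}(\max\mu-\mu(a_t))$.

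**Posterior.** The model is $Q_w(a)=\phi(a)^\top w$ with $\phi(a)\in\mathbb R^d$. In round $t$ the agent draws
$$w_t\sim\mathcal N(V_t^{-1}b_t,\ \tau V_t^{-1}),\qquad V_t=I+\sum_{s<t}\phi(a_s)\phi(a_s)^\top,\qquad b_t=\sum_{s<t}y_s\phi(a_s).\tag{1}$$
This is the law targeted by the Langevin updates in the PETS analysis, with $\lambda=1$ and $\tau=1/(2\beta)$. We give the agent exact samples in order to isolate the effect of the optimizer.

**PETS.** A base policy proposes an action $o_t$. With probability $1-\epsilon$ the agent plays $o_t$. Otherwise it ascends $Q_{w_t}$ from $o_t$ and plays the endpoint. We write $\mathbb P_t$ for probability given the history and $o_t$.

**Towers.** Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=e^{\mathrm{tow}(h)}$. Let $\log^*x=\min\{h\ge0:x\le \mathrm{tow}(h)\}$. The $j$-fold logarithm is $\log_{(j)}$, with $\log_{(0)}t=t$.

## 3 MAIN RESULTS

### 3.1 How Often Each Action Is Played

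Take $\mathcal A=[0,k]$ with the piecewise linear features $\phi_i(a)=(1-|a-i|)_+$, $i=0,\dots,k$. Gradient flow started at a knot, taking the steeper uphill side at each knot, ends at a knot. So only knots are played, and $V_t$ is diagonal.

We analyze the same process on any finite connected graph $G$, which includes action grids of every dimension. Let $N_v(t)$ be the number of plays of vertex $v$ through round $t$. Let $m_v(n)\in[0,1]$ be the sum of its first $n$ rewards divided by $n+1$. By Eq 1 the sampled values in round $t$ are independent, with
$$X_v\sim\mathcal N\big(m_v(n),\ \tau/(n+1)\big),\qquad n=N_v(t-1).$$
The *climb* repeatedly moves to the neighbor with the largest sampled value, and stops when no neighbor beats the current vertex. The base policy proposes a fixed vertex $o$, and $|v|$ denotes graph distance from $o$. In Sections 3.1 and 3.2, $\epsilon\in(0,1)$.

**Theorem 3.1.** *Suppose $\Delta_v=\mu(o)-\mu(v)>0$ for all $v\ne o$. From any finite initial replay buffer, almost surely,*
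$$\lim_{t\to\infty}\frac{N_v(t)}{\log_{(|v|)}t}=\frac{2\tau}{\Delta_v^2}\qquad\text{for every }v\neq o.\tag{2}$$

At $\tau=1$ the constant is the Gaussian constant of Lai & Robbins (1985). It depends neither on $\epsilon$ nor on the rewards between $o$ and $v$.

### 3.2 The Escape Time

Let $T_k$ be the first round in which a climb reaches distance $k$, starting from an empty buffer.

**Theorem 3.2.** *Let $G$ have maximum degree at most $D$ and a vertex at distance $k$. Suppose $\mu(v)\le\mu(o)-\Delta$ whenever $0<|v|<k$, where $\Delta>0$. There is $C=C(D,\Delta,\tau,\epsilon)$ such that, for $k\ge C$, the time $T_k$ is almost surely finite and, with probability at least $1-e^{-k}$,*
$$k-\frac{Ck}{\log k}\ \le\ \log^*T_k\ \le\ k+\log^*k+C.\tag{3}$$

Rewards at distance $k$ and beyond are arbitrary. The valley may be flat, or may slope upward toward its far side.

### 3.3 Smooth Features and Arbitrary Base Policies

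Now let $\mathcal A\subseteq\mathbb R$ be an interval containing $[0,W]$. We make four assumptions.

1. **Local features.** For some $\kappa\in(0,1)$, the product $\phi(a)^\top\phi(a')$ lies in $[0,1]$, vanishes if $|a-a'|\ge1$, and is at least $\kappa$ if $|a-a'|\le\kappa$.
2. **Descending reward.** For some $\Delta\in(0,1]$, we have $\mu(a)-\mu(a')\ge\Delta$ whenever $a,a'\in[0,W]$ and $a'\ge a+1$.
3. **Base policy.** The proposals satisfy $o_t\le0$. They may be random and depend on the history.
4. **Local ascent.** For every $x>0$, the optimizer returns an action $\ge x$ only if the sample is nondecreasing on $[0,x]$. Whether it does so is determined by $o_t$ and the restriction of the sample to $(-\infty,x+1]$.

Uniform B-splines of any positive degree, scaled to unit support, satisfy the first assumption. For smooth features, gradient flow run for any length of time satisfies the fourth. So does any number of gradient steps of length at most one, if each step size is at most $1/\sup|Q''|$ over the unit neighborhood of the iterate. Such steps never pass a stationary point.

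**Theorem 3.3.** *Under these assumptions, let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Let the temperature $\tau_t$ be chosen from the history within $[\tau_0,\tau_1]$, where $0<\tau_0\le1\le\tau_1$. There is $C=C(\kappa,\tau_0,\delta)$ such that, for every integer*
$$0\le h\le W/36-\big(\log(C\tau_1/\Delta)\big)^C,$$
*with probability at least $1-\delta$ no action $\ge W$ is played in the first $\mathrm{tow}(h)$ rounds.*

For example, take $\mu(a)=(1-a/W)/2$ on $[0,W]$ and any temperature between a constant and a polynomial in $W$. The height is then $W/36-\mathrm{polylog}(W)$.

The proofs are in Appendices A to C.

## 4 EXAMPLES

We use one instance to answer three questions. (1) What does the escape time imply for regret? (2) Is the optimizer responsible? (3) Which changes to the algorithm matter?

The instance has $\mathcal A=[0,k]$, the $d=k+1$ features of Section 3.1, and noiseless rewards $\mu=\frac12\phi_0+\phi_k$. The base policy proposes the smallest *global* maximizer of the posterior mean. Its samples need not satisfy PL, so it lies outside the hypotheses of the PETS regret theorem.

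### 4.1 Regret

**Corollary 4.1.** *Fix $\tau>0$ and $\epsilon\in(0,1)$, and let $k$ be large. With probability at least $1-e^{-k}$,*
$$\mathrm{Regret}(T)\ge T/2\quad\text{for all }T\le\mathrm{tow}\big(\lfloor k-Ck/\log k\rfloor\big).$$
*Nevertheless $\mathrm{Regret}(T)/\log T\to2\tau$ almost surely.*

*Proof.* Until $k$ is played, the posterior mean is nonnegative at $0$ and zero at all other knots. The proposal is therefore $0$, and each round costs at least $1/2$. Theorem 3.2 with $D=2$ and $\Delta=1/2$ gives the first claim. After the first play of $k$ we have $m_k\ge1/2>m_0$, so the proposal is $k$ forever. Theorem 3.1 with $o=k$ shows that knot $k-1$ contributes $(2\tau+o(1))\log T$ and the others contribute $o(\log T)$. □

### 4.2 Comparison with Exact Maximization

Before $k$ is played, write $X_v=m_v+Y_v/\sqrt{N_v+1}$ with independent $Y_v\sim\mathcal N(0,\tau)$. If $Y_0\le0$ and $Y_k=\max_{v\ge1}Y_v>1/2$, then $k$ maximizes the sample. This event has probability at least $\mathbb P(Y_k>1/2)/(2k)$. With exact maximization, the optimum is thus found in $O(k/\epsilon)$ expected rounds.

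### 4.3 Ablation

**A second start.** Run a second climb from a uniformly random knot, and play the endpoint with the larger sampled value. This climb starts at $k$ with probability $1/(k+1)$. By Section 4.2, the expected discovery time falls to $O(k^2/\epsilon)$.

**Longer steps.** Letting the climb examine all knots within a fixed distance $r$ only changes the graph. The tower then has height $(1+o(1))k/r$.

**Several samples.** Climbing the pointwise maximum of a fixed number $n$ of samples, as in Theorem C.11 of the PETS paper, leaves the lower bound in Eq 3 intact. The vertex values stay independent. Their upper tails and densities grow by a factor of at most $n$, and their lower tails are raised to the power $n$. This changes only the constants in the proof.

**Temperature growing with the horizon.** For $\tau=\mathrm{poly}(W,\log T)$ we do not claim a tower. For the example in Section 3.3, Theorem 3.3 still rules out escape for horizons $T\le\exp(\exp(W^c))$, for some $c>0$ and all large $W$.

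## 5 RELATED WORK

**Thompson Sampling.** Jin et al. (2023) introduced ε-exploring TS, and Ishfaq et al. (2024) gave the Langevin analysis that PETS builds on. Both use exact maximization. The closest predecessor of Theorem 3.1 is Theorem 5 of Fan & Glynn (2022), or rather its multi-armed strong law $N_v(t)/\log t\to2/\Delta_v^2$ for Gaussian TS. Eq 2 gives this limit on the complete graph with $\tau=1$.

**Inexact maximization.** Wang & Chen (2018) construct an approximation oracle under which TS has linear regret. Kong et al. (2021) prove logarithmic regret for a greedy oracle, measured against the greedy solution. Stenger et al. (2025) use local optimization of a posterior sample as an empirical baseline. Fan & Pleiss (2026) prove global consistency for a variant that selects candidates using the sampled gradient. We know of no earlier escape rate for local ascent on posterior samples.

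**Bandits on graphs.** Paladino et al. (2017) restrict TS to the neighbors of the current leader and obtain optimal regret for unimodal rewards. Réveillard & Combes (2025) show that, for multimodal rewards, local search can lose an unbounded factor in the coefficient of $\log T$. In our setting one climb can travel any distance, and its reach is limited by the data it has collected.

**Techniques.** Comparing selection probabilities by conditioning on all samples but one follows Agrawal & Goyal (2013). The factorial bound on increasing paths is the first-moment argument of accessibility percolation (Hegarty & Martinsson, 2014). The martingale tools are classical (Darling & Robbins, 1967; Freedman, 1973).

## 6 CONCLUSION

On graphs, posterior sampling does carry a local optimizer out of a local optimum, but each further cell of valley costs one more exponential. A lower bound of the same form holds for smooth local features on an interval. Our results assume exact samples and optimizers that never go downhill. They do not cover unmixed Langevin chains, momentum, or neural critics. The escape time for correlated features in two or more action dimensions remains open.

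## REFERENCES

S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.

Anonymous. Practical ε-exploring Thompson sampling for reinforcement learning with continuous controls. Manuscript under double-blind review.

D. A. Darling and H. Robbins. Iterated logarithm inequalities. *PNAS*, 1967.

D. Fan and G. Pleiss. Adaptive candidate point Thompson sampling for high-dimensional Bayesian optimization. arXiv:2604.08891, 2026.

L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.

D. Freedman. Another note on the Borel-Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1973.

P. Hegarty and A. Martinsson. On the existence of accessible paths in various models of fitness landscapes. *Annals of Applied Probability*, 2014.

H. Ishfaq, Q. Lan, P. Xu, A. R. Mahmood, D. Precup, A. Anandkumar, and K. Azizzadenesheli. Provable and practical: Efficient exploration in reinforcement learning via Langevin Monte Carlo. *ICLR*, 2024.

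T. Jin, X. Yang, X. Xiao, and P. Xu. Thompson sampling with less exploration is fast and optimal. *ICML*, 2023.

F. Kong, Y. Yang, W. Chen, and S. Li. The hardness analysis of Thompson sampling for combinatorial semi-bandits with greedy oracle. *NeurIPS*, 2021.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

S. Paladino, F. Trovò, M. Restelli, and N. Gatti. Unimodal Thompson sampling for graph-structured arms. *AAAI*, 2017.

W. Réveillard and R. Combes. Multimodal bandits: Regret lower bounds and optimal algorithms. *NeurIPS*, 2025.

D. Stenger, A. Lindicke, A. von Rohr, and S. Trimpe. Local entropy search over descent sequences for Bayesian optimization. arXiv:2511.19241, 2025.

S. Wang and W. Chen. Thompson sampling for combinatorial semi-bandits. *ICML*, 2018.

D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

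## A AUXILIARY LEMMAS

We use the Gaussian tail bounds $\frac14e^{-x^2}\le\mathbb P(\mathcal N(0,1)>x)\le e^{-x^2/2}$ for $x\ge0$.

**Lemma A.1.** *Let $E_t$ be an event determined by the end of round $t$. Put $J(T)=\sum_{t\le T}\mathbf 1_{E_t}$ and $\Lambda(T)=\sum_{t\le T}\mathbb P_t(E_t)$.*

1. *Each of the statements "$\Lambda(T)\le2J(T)+2\xi$ for all $T$" and "$J(T)\le2\Lambda(T)+\xi$ for all $T$" fails with probability at most $e^{-\xi}$.*
2. *$\mathbb P(J(T)\ge1,\ \Lambda(T)\le\eta)\le\eta$.*
3. *Almost surely, either $J$ and $\Lambda$ are both bounded, or both diverge and $J/\Lambda\to1$.*

*Proof.* For (1), apply Ville's inequality to the supermartingales $e^{(1-1/e)\Lambda-J}$ and $e^{J-(e-1)\Lambda}$. For (2), note that $\sum_t\mathbf 1_{E_t}\mathbf 1\{\Lambda(t)\le\eta\}$ has mean at most $\eta$. Part (3) is Lévy's extension of the Borel-Cantelli lemmas (Williams, 1991, Theorem 12.15). □

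**Lemma A.2.** *Let $K,Y\ge1$, and let $x_j,y_j\ge0$.*

1. *If $x_0\le\mathrm{tow}(h)$ and $x_{j+1}\le K\log(2+x_j)$ for $j<h$, then $x_h\le4K^2$.*
2. *If $y_k\le Y$ and $y_j\le e^{Ky_{j+1}}$ for $j<k$, then $\log^*y_0\le k+\log^*(2KY)$.*

*Proof.* For (1), induction gives $x_j\le4K^2\,\mathrm{tow}(h-j)$, because $\log(6K^2)+1\le4K$. For (2), put $z_k=2KY$ and $z_j=e^{z_{j+1}}$. Since $e^{z_{j+1}/2}\ge e^K\ge2K$, backward induction gives $2Ky_j\le2Ke^{z_{j+1}/2}\le z_j$. □

## B ANALYSIS ON GRAPHS

Let $\nu$ be the number of vertices, and write $u\sim v$ for adjacency. For a single climb from $o$, define
$$\pi_v=\mathbb P(\text{the climb visits }v),\qquad \pi_v^\theta=\mathbb P(X_o\ge\theta\text{ and the climb visits }v).$$
Also let
$$\rho_\ell^\theta=\sum\mathbb P(\theta<X_{v_1}<\dots<X_{v_\ell}),$$
where the sum runs over self-avoiding paths $v_1,\dots,v_\ell$ that avoid $o$.

**Lemma B.1 (One climb).** *Let the $X_z$ be independent with densities, and let $v\ne o$.*

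*(a) $\pi_v^\theta\le\mathbb P(X_v>\theta)\sum_{u\sim v}\pi_u^\theta$.*

*(b) $\mathbb P(\text{the climb ends at }v)\ge\pi_v^\theta\prod_{z\sim v,\,z\ne o}\mathbb P(X_z\le\theta)$.*

*(c) $\mathbb P(X_o\ge\theta\text{ and the climb reaches distance }j+\ell)\le\rho_\ell^\theta\sum_{|u|=j}\pi_u^\theta$.*

*(d) If the $X_z$ are Gaussian with means at most $b$ and standard deviations at most $s$, then $\pi_v\ge\frac12\pi_u\,\mathbb P(X_v>b+2s\sqrt\nu)$ for every $u\sim v$.*

*Proof.* (a) The climb does not read $X_v$ until it stands at a neighbor of $v$. So the event that $X_o\ge\theta$ and some neighbor of $v$ is visited is independent of $X_v$. The event defining $\pi_v^\theta$ implies both this event and $X_v>\theta$.

(b) Condition on the values read up to the arrival at $v$. They include $X_o$, and all are at most $X_v$, which exceeds $\theta$. The unread values keep their independent laws. The climb stops if every unread neighbor of $v$ has value at most $\theta$.

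(c) The event that $X_o\ge\theta$ and the climb reaches distance $j$ depends only on vertices at distance at most $j$. When the climb first reaches distance $j+\ell$, its last $\ell$ vertices lie at distance greater than $j$ and have increasing values above $\theta$. Use independence and a union bound.

(d) Let $E$ be the event that the climb visits $u$. It depends only on the ordering of the values. Put $B=b+2s\sqrt\nu$ and $E'=E\cap\{\max_zX_z>B\}$.

Apply $x\mapsto x-\frac12(x-b)_+$ to every coordinate. This map is injective, preserves the ordering, and has Jacobian at least $2^{-\nu}$. It decreases no coordinate density, since all means are at most $b$. At a coordinate above $B$ it multiplies the density by at least $\exp(3(B-b)^2/(8s^2))=e^{3\nu/2}$. Hence
$$\mathbb P(E)\ge2^{-\nu}e^{3\nu/2}\,\mathbb P(E')\ge2\,\mathbb P(E'),$$
so $\mathbb P(E\setminus E')\ge\pi_u/2$.

Now replace $X_v$ by an independent copy $X_v'$. On $(E\setminus E')\cap\{X_v'>B\}$, the new climb follows the old one to its first neighbor of $v$ and then moves to $v$. The new vector has the original law, which proves the claim. □

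From now on $\pi_v(t)$ and $\pi_v^\theta(t)$ refer to the posterior in round $t$, and
$$\Lambda_v(T)=\epsilon\sum_{t\le T}\pi_v(t),\qquad\Lambda_v^\theta(T)=\epsilon\sum_{t\le T}\pi_v^\theta(t).$$
We draw the reward sequence of each vertex in advance, so $m_v(n)$ is defined for all $n$.

### B.1 Proof of Theorem 3.1

All statements below hold almost surely. Fix $0<\gamma<\min_{v\ne o}\Delta_v$ and put $\theta=\mu(o)-\gamma$. By the strong law, $m_v(n)\to\mu(v)$, and eventually $N_o(t)\ge(1-\epsilon)t/2$. Thus $\sum_t\mathbb P_t(X_o<\theta)<\infty$, and $\Lambda_v-\Lambda_v^\theta$ is bounded.

**Step (i): every vertex is played infinitely often.** We have $\Lambda_o(T)=\epsilon T$. Suppose $u\sim v$, $\Lambda_u\to\infty$, and $\Lambda_v$ is bounded. By Lemma A.1(3), $v$ is visited finitely often, so its posterior is eventually constant. Lemma B.1(d) with $b=1$ and $s=\sqrt\tau$ then gives $\pi_v(t)\ge c\,\pi_u(t)$ for some $c>0$, a contradiction. By connectedness, $\Lambda_v\to\infty$ for all $v$.

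For $z\neq o$, the posterior probability of $X_z\le\theta$ after $n$ plays is positive and tends to one. It is therefore bounded below in $n$. Lemmas B.1(b) and A.1(3) give $N_v\to\infty$ for all $v$. The product in Lemma B.1(b) then tends to one, so
$$N_v(T)/\Lambda_v(T)\to1\quad\text{and}\quad \Lambda_v^\theta(T)/\Lambda_v(T)\to1\qquad(v\ne o).\tag{4}$$

**Step (ii): one logarithm per edge.** Let $v\ne o$ and $R_v=\sum_{u\sim v}\Lambda_u$. Fix $0<c_-<(\Delta_v-\gamma)^2/(2\tau)$. By Eq 4, $\mathbb P_t(X_v>\theta)\le e^{-c_-\Lambda_v^\theta(t)}$ for large $t$. Lemma B.1(a) gives
$$\frac{e^{c_-\Lambda_v^\theta(t)}-e^{c_-\Lambda_v^\theta(t-1)}}{c_-}\le e^{c_-\Lambda_v^\theta(t)}\,\epsilon\pi_v^\theta(t)\le R_v(t)-R_v(t-1).$$
Summing yields $e^{c_-\Lambda_v^\theta(T)}\le c_-R_v(T)+O(1)$.

Next fix $c_+>(\Delta_v+\gamma)^2/(2\tau)$. For large $t$, Lemma B.1(d) applies with $b=\mu(o)+\gamma/2$ and $2s\sqrt\nu=\gamma/2$. Moreover
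$$\mathbb P_t(X_v>\mu(o)+\gamma)=\exp\Big(-(1+o(1))\,\Lambda_v(t)\,\frac{(\Delta_v+\gamma)^2}{2\tau}\Big).$$
Hence $\pi_v(t)\ge e^{-c_+\Lambda_v(t)}\sum_{u\sim v}\pi_u(t)$ for large $t$, and so $R_v(T)\le\Lambda_v(T)e^{c_+\Lambda_v(T)}+O(1)$. Letting $\gamma\to0$ along a sequence, we obtain
$$\Lambda_v(T)/\log R_v(T)\to2\tau/\Delta_v^2.\tag{5}$$

**Step (iii): induction on distance.** We claim that $\Lambda_v(T)=O(\log_{(j)}T)$ when $|v|\ge j$, and $\Lambda_v(T)=\Theta(\log_{(j)}T)$ when $|v|=j$. This is clear for $j=0$. Assume it for $j$.

If $|v|\ge j+1$, all neighbors of $v$ have distance at least $j$, so $\log R_v\le\log_{(j+1)}T+O(1)$. If $|v|=j+1$, some neighbor has distance $j$, so $\log R_v=\log_{(j+1)}T+O(1)$. Eq 5 completes the induction and, with Eq 4, proves Eq 2. □

### B.2 Proof of Theorem 3.2

Constants depend only on $D,\Delta,\tau,\epsilon$, and $C$ may change between occurrences. Delete the vertices beyond distance $k$ and set the rewards at distance $k$ to zero. This does not change the law of $T_k$. Now $\nu\le D^{k+1}$, and $\mu(v)\le\mu(o)-\Delta$ for all $v\ne o$. Theorem 3.1 gives $T_k<\infty$.

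**Step (i): a good event.** Put
$$\theta=\mu(o)-\tfrac\Delta2,\quad c=\tfrac{\Delta^2}{32\tau},\quad\xi=2k+\log\nu,\quad n_*=\lceil C_1k\rceil,\quad t_0=\Big\lceil\tfrac{2n_*}{1-\epsilon}\Big\rceil.$$
Let $\mathcal E$ be the event that

- $|m_v(n)-\mu(v)|\le\Delta/4$ for all $v$ and $n\ge n_*$;
- $N_o(t)\ge(1-\epsilon)t/2$ for all $t\ge t_0$;
- $\sum_{s\le t}\mathbb P_s(a_s=v)\le2N_v(t)+2\xi$ for all $v$ and $t$.

For large $C_1$, Hoeffding's inequality and Lemma A.1(1) give $\mathbb P(\mathcal E^c)\le3e^{-2k}$. We work on $\mathcal E$ through Step (iii). There, again for large $C_1$,
$$\sum_{t>t_0}\mathbb P_t(X_o<\theta)\le\sum_{t\ge t_0}e^{-c(1-\epsilon)t/2}\le e^{-2k}.\tag{6}$$

Let $z\ne o$ have been played $n$ times. If $n\ge n_*$, its posterior mean is at most $\theta-\Delta/4$, so $\mathbb P_t(X_z>\theta)\le\min\{1/2,e^{-cn}\}$. If $n<n_*$, its posterior mean exceeds $\theta$ by at most $\sqrt{n_*/\tau}$ standard deviations. In both cases $\mathbb P_t(X_z\le\theta)\ge e^{-Ck}$.

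**Step (ii): few climbs get far.** Let $\ell=\lceil C_2k/\log k\rceil$, with $C_2\ge1$ chosen below, and take $k$ large enough that $\ell<k$. Put $T=\lfloor\mathrm{tow}(k-\ell)\rfloor$ and $L_j=\max_{|v|\ge j}\Lambda_v^\theta(T)$.

Fix $v$ with $|v|\ge j+1$ and an integer $n\ge n_*$. The rounds with $N_v(t-1)<n$ form an initial segment containing at most $n$ plays of $v$. Apply Lemma B.1(b) and the third property of $\mathcal E$ to these rounds, and Lemma B.1(a) to the others. This gives
$$\Lambda_v^\theta(T)\le e^{Ck}(2n+2\xi)+e^{-cn}DL_j.$$
The bound holds for all $n\ge n_*$ simultaneously, so we may take $n=n_*+\lceil c^{-1}\log(1+DL_j)\rceil$. We get $L_{j+1}\le e^{Ck}\log(2+L_j)$. Since $L_0\le T$, Lemma A.2(1) yields
$$L_{k-\ell}\le e^{Ck},\tag{7}$$
where $C$ does not depend on $C_2$.

**Step (iii): those climbs do not finish.** Let
$$g(x)=(2\pi\tau)^{-1/2}\exp\big(-\mathrm{dist}(x,[0,1])^2/(2\tau)\big),$$
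so that $\int g\le C$. After $n$ plays, the posterior density of a vertex is at most $\sqrt{n+1}\,g$. If the vertex is not $o$ and $n\ge n_*$, its density on $[\theta,\infty)$ is at most $\sqrt{n+1}\,e^{-cn}g\le Cg$.

Thus every vertex other than $o$ has density at most $C\sqrt k\,g$ on $[\theta,\infty)$ in all rounds. The same bound holds on all of $\mathbb R$ when $t\le t_0$. Integrating over increasing $\ell$-tuples, we bound $\rho_\ell^\theta$ in all rounds, and $\rho_\ell^{-\infty}$ in rounds $t\le t_0$, by
$$\rho=\nu D^\ell\frac{(C\sqrt k)^\ell}{\ell!}\le\nu k^{-\ell/3}\le\nu e^{-C_2k/3}$$
for large $k$. A climb that reaches distance $k$ contains an increasing path of $\ell$ vertices avoiding $o$. Using this for $t\le t_0$, and Lemma B.1(c) with Eq 6 afterwards,
$$\sum_{t\le T}\mathbb P_t(\text{a climb reaches distance }k)\le(t_0+\nu L_{k-\ell})\rho+e^{-2k}.$$
By Eq 7, this is at most $2e^{-2k}$ when $C_2$ is large. Lemma A.1(2) gives $\mathbb P(T_k\le T)\le5e^{-2k}$, which proves the lower bound.

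**Step (iv): the upper bound.** Fix a shortest path $o=v_0,\dots,v_k$ to distance $k$. By Lemma A.1(1), outside an event of probability $(k+1)e^{-2k}$, we have $N_{v_j}(t)\le2\Lambda_{v_j}(t)+2k$ for all $t$ and $1\le j\le k$, and also $\Lambda_{v_k}(T_k-1)\le4k$.

Lemma B.1(d) with $b=1$ and $s=\sqrt\tau$, together with the Gaussian lower tail bound, gives
$$\pi_{v_{j+1}}(t)\ge\pi_{v_j}(t)\exp\big(-e^{Ck}(N_{v_{j+1}}(t-1)+1)\big).$$
Sum over $t<T_k$ and put $y_j=1+\Lambda_{v_j}(T_k-1)$. Then $y_j\le\exp(e^{Ck}y_{j+1})$ and $y_k\le4k+1$. Since $T_k\le y_0/\epsilon$, Lemma A.2(2) gives $\log^*T_k\le k+\log^*k+C$.

The total failure probability is at most $(k+6)e^{-2k}\le e^{-k}$. □

## C ANALYSIS FOR SMOOTH FEATURES

Constants now depend only on $\kappa,\tau_0,\delta$. Write $Q=Q_{w_t}$ and $q_t(x)=\mathbb P_t(a_t\ge x)$. Sampled values at distant actions can be correlated through the data. We therefore work with local averages of the sample that are exactly independent of its distant values.

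**Definition C.1 (Probe).** Let $I$ be a closed interval of length at most six, possibly a single point. Choose $r\le r_0=\lceil6/\kappa\rceil+1$ points $x_l\in I$ such that every point of $I$ is within $\kappa$ of one of them. Put $c=\sum_l\phi(x_l)$ and $\psi(a)=c^\top\phi(a)$. In round $t$, the *probe* on $I$ consists of
$$M=r+\sum_{s<t}\psi(a_s),\qquad B=c^\top V_tc,\qquad\sigma=\frac{\sqrt B}M,\qquad Z=\frac{c^\top(V_tw_t-b_t)}M.$$

By the assumption on the features, $0\le\psi\le r_0$, $\psi\ge\kappa$ on $I$, and $\psi=0$ at distance at least one from $I$. Since $B=\|c\|^2+\sum_{s<t}\psi(a_s)^2$, we have $\kappa\le B\le r_0M$. By Eq 1, under $\mathbb P_t$,
$$Z\sim\mathcal N(0,\tau_t\sigma^2),\qquad\mathrm{Cov}(Z,Q(a))=\tau_t\psi(a)/M.\tag{8}$$

For a function $f$, let $\langle f\rangle=\big(\sum_lf(x_l)+\sum_{s<t}\psi(a_s)f(a_s)\big)/M$. This is a convex combination of values of $f$ within distance one of $I$. Expanding the definition of $Z$ gives
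$$Z=\langle Q\rangle-\langle\mu\rangle-\zeta,\qquad\zeta=\frac{S-\sum_l\mu(x_l)}M,\qquad S=\sum_{s<t}\psi(a_s)(y_s-\mu(a_s)).\tag{9}$$

**Lemma C.2.** *With probability at least $1-\delta/48$, a given probe satisfies $|\zeta|\le C\sigma\sqrt{\log\log(16+M)}$ in every round. We then call it accurate.*

*Proof.* By Hoeffding's lemma, $\exp(\eta S-\eta^2\sum_{s<t}\psi(a_s)^2/8)$ is a supermartingale for every real $\eta$. Ville's inequality gives
$$\mathbb P(\exists t:\ B\le 2^{j+1}\kappa,\ |S|\ge z)\le2\exp\big(-z^2/(2^j\kappa)\big).$$
Take $z^2=2^j\kappa\log(96(j+2)^2/\delta)$ and sum over $j\ge0$. The total is at most $\delta/48$. In each round use the $j$ with $2^j\kappa\le B<2^{j+1}\kappa$, which satisfies $2^j\le r_0M/\kappa$. Finally, $0\le\sum_l\mu(x_l)\le r_0\le C\sqrt B$. □

Since $\sigma^2\le r_0/M$, an accurate probe has $|\zeta|\le\Delta/4$ whenever $M\ge M_0=C/\Delta^3$. In every round it therefore satisfies
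$$|\zeta|\le\Delta/4+C\sigma\sqrt{\log\log(16+M_0)}.\tag{10}$$

**Lemma C.3.** *Consider probes on $I=[\alpha,\beta]$ and $I'=[\alpha',\beta']$, where $\alpha>2$, $\alpha'\ge\beta+3$ and $\beta'+1\le W$. There is a number $p\ge(\log(C/\Delta))^{-C}$, the same for all such pairs, such that if both probes are accurate then in every round*
$$q_t(\beta'+1)\le(1-p)\,q_t(\alpha-2).\tag{11}$$
*If in addition $M,M'\ge m\ge M_0$, then*
$$q_t(\beta'+1)\le\exp\Big(-\frac{\Delta^2m}{16r_0\tau_1}\Big)\,q_t(\alpha-2).\tag{12}$$

*Proof.* If $a_t\ge\beta'+1$, then $Q$ is nondecreasing on $[0,\beta'+1]$, so $\langle Q\rangle'\ge\langle Q\rangle$. The two averages are supported at distance at least one from each other, so $\langle\mu\rangle-\langle\mu\rangle'\ge\Delta$. By Eq 9,
$$Z'-Z\ge\Delta-|\zeta|-|\zeta'|.\tag{13}$$
The right side is determined by the history. Since $c^\top V_tc'=0$, the left side is $\mathcal N(0,\tau_t(\sigma^2+\sigma'^2))$. By Eq 8 it is independent of $Q$ on $(-\infty,\alpha-1]$. By the assumption on the optimizer, it is then independent of the event $a_t\ge\alpha-2$. So $q_t(\beta'+1)$ is at most $q_t(\alpha-2)$ times the probability of Eq 13.

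By Eq 10, the threshold in Eq 13 is at least $-C\sqrt{\log\log(16+M_0)}$ standard deviations. The Gaussian lower tail bound gives Eq 11. If $M,M'\ge m\ge M_0$, the threshold is at least $\Delta/2$ and the variance is at most $2r_0\tau_1/m$. This gives Eq 12. □

**Proof of Theorem 3.3.** We may assume $W\ge36$. Consider the $n=\lfloor(W-1)/18\rfloor$ blocks $[x,x+18]$ with $x=1,19,37,\dots$. Because $\mu$ takes values in $[0,1]$, we have $n\le1/\Delta$. In each block place six probes, on
$$I=[x+2,x+8],\qquad I'=[x+11,x+17],$$
and on the points $x+4$, $x+7$, $x+13$ and $x+16$. Call the block *good* if all six are accurate. Let $T=\lfloor\mathrm{tow}(h)\rfloor$ and $\Lambda_x(t)=\sum_{s\le t}q_s(x)$, which is nonincreasing in $x$.

**Step (i): a good event.** Each block fails to be good with probability at most $\delta/8$. By Markov's inequality, at least half of the blocks are good with probability at least $1-\delta/4$.

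Put $\xi=\log(8n/\delta)$, and let $N_I(t)$ count the plays in $I$ through round $t$. By Lemma A.1(1), with probability at least $1-\delta/4$,
$$\sum_{s\le t}\mathbb P_s(a_s\in I)\le2N_I(t)+2\xi\tag{14}$$
for all $t$ and all blocks, and likewise for $I'$. We work on these two events.

**Step (ii): one logarithm per good block.** Eq 11 for the probes at $x+4$ and $x+7$ gives $q_t(x+8)\le(1-p)q_t(x+2)$. Therefore
$$\mathbb P_t(a_t\in I)\ge p\,q_t(x+18),\qquad\Lambda_{x+18}(T)\le(1-p)\Lambda_x(T).\tag{15}$$
The probes at $x+13$ and $x+16$ give the same lower bound for $I'$.

Fix $m\ge M_0$. Each play in $I$ adds at least $\kappa$ to $M$, and similarly for $I'$. By Eqs 14 and 15, we have $M,M'\ge m$ in round $t$ once $\Lambda_{x+18}(t-1)\ge2(m/\kappa+\xi)/p$. From then on Eq 12 applies to $I$ and $I'$. Hence
$$\Lambda_{x+18}(T)\le1+\frac{2(m/\kappa+\xi)}p+\exp\Big(-\frac{\Delta^2m}{16r_0\tau_1}\Big)\Lambda_x(T).$$
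This holds for all $m\ge M_0$ simultaneously. Taking $m=M_0+16r_0\tau_1\Delta^{-2}\log(1+\Lambda_x(T))$ gives
$$\Lambda_{x+18}(T)\le K\log(2+\Lambda_x(T)),\qquad K=(C\tau_1/\Delta)^C.$$

**Step (iii): conclusion.** By Lemma A.2(1) and monotonicity in $x$, we have $\Lambda_x(T)\le4K^2$ after the first $h$ good blocks. By Eq 15, another $\lceil p^{-1}\log(8K^2/\delta)\rceil$ good blocks reduce this to $\delta/2$. There are at least $(W-19)/36$ good blocks, which suffices by the bound on $h$ when the constant in the theorem is large enough. So $\Lambda_W(T)\le\delta/2$ on the events of Step (i). By Lemma A.1(2), an action $\ge W$ is played by round $T$ with probability at most $\delta/4+\delta/4+\delta/2=\delta$. □
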